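\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bm{x}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\B}{\bm{B}}
\newcommand{\W}{\bm{W}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\Ha}{\mathcal{H}^\alpha}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\PR}{Polson and Ro\v{c}kov\'a}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sf A Short Proof of Posterior Concentration\\ for Sparse Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

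\begin{abstract}
\noindent The main theorem of \PR{} (2018) says that deep ReLU networks with a spike-and-slab prior recover an $\alpha$-H\"older function of $p$ variables at the rate $n^{-\alpha/(2\alpha+p)}\log^\delta n$, $\delta>1$, when $\alpha$ is {\sl unknown}. We prove it from first principles, for the same prior, the same architecture and the ordinary posterior. The loss sees only the design points, and there a H\"older function can be evaluated to the required accuracy by a bounded number of one-dimensional table look-ups. This observation replaces the network approximation theorem behind the original proof, and a Gaussian union bound replaces the theory of tests. The argument also closes a gap in the original entropy calculation, reaches $\delta=1$ and extends to all $\alpha>0$.
\end{abstract}

\noindent{\it Keywords:} Adaptation, Fixed Design, Posterior Concentration, ReLU Networks, Spike-and-Slab

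\section{Introduction}

A Bayesian neural network can let the data decide how large it should be. \PR{} (2018) made this precise for deep ReLU networks: with priors on the width and on the number of active connections, the posterior concentrates at a near-minimax rate without being told the smoothness of the truth. Their proof rests on three imported results. These are the approximation theorem of Schmidt-Hieber (2020), which assembles a partition of unity from deep multiplication networks, his entropy bound, and the testing theorem of Ghosal and van der Vaart (2007).

Later work has kept this division of labor. Wang and Ro\v{c}kov\'a (2020) state the adaptive rate for $\delta>1$ and refer back to the original argument. Lee and Lee (2022) and Lee et al.\ (2025) treat Besov classes under modified priors, with a factor $\log^{3/2}n$, and Kong and Kim (2025) treat dense networks. The shortest arguments we know avoid tests by tempering the likelihood (Ch\'erief-Abdellatif, 2020; Castillo and Egels, 2025; Nguyen et al., 2026). They concern a different posterior, and they too import an approximation theorem.

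Our proof uses no outside result about networks or posteriors. It has three steps. (a) At the design points, a H\"older function is approximated by a bounded number of univariate piecewise linear maps. No partition of unity and no smoothing across cell boundaries is needed. (b) Such a computation fits into the prescribed architecture, and the prior probability of staying near it is an explicit product. (c) Jensen's inequality and a union bound turn this prior mass into posterior concentration.

Several ideas are borrowed. Locating a cell, retrieving its Taylor coefficients and multiplying is the layout of Lu et al.\ (2021) and Kohler and Langer (2021). Saving a logarithm by letting cells share a small stock of local shapes is the device of Yarotsky (2017, Theorem 2), who used it for $p=\alpha=1$. It goes back to circuit synthesis (Shannon, 1949) and is the closest precursor of step (a). We count the shapes as Kolmogorov and Tikhomirov (1959) do. The same logarithmic saving is known in the supremum norm, by much longer bit-extraction constructions, from Shen et al.\ (2022) for $\alpha\le1$ and from Nagler (2026) for all $\alpha$. Trading large weights for depth is standard (Elbr\"achter et al., 2021). Step (c) is a Gaussian special case of the scheme of Ghosal et al.\ (2000), with two separate rates as in Ghosal and van der Vaart (2001). Our contribution is the short route through these ideas that a fixed design permits.

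Sections 2, 3 and 4 set up the model, the networks and the prior. Section 5 states the results and Section 6 comments on them. Section 7 contains the proofs. Numbered items of \PR{} (2018) refer to the arXiv version of March 2018.

\subsection{Notation}
We write $\mathcal E(\varepsilon;\Omega;d)$ for the least number of $d$-balls of radius $\varepsilon$ that cover $\Omega$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $p$, $\alpha$, $F$, $\|f_0\|_{\Ha}$ and the constants in the prior. They never depend on $n$ or on the design. Throughout, $n$ is sufficiently large.

\section{The Statistical Framework}
The data $\Y=(Y_1,\dots,Y_n)$ satisfy
$$
Y_i=f_0(\x_i)+\xi_i,\qquad \xi_i\stackrel{iid}{\sim}\mathcal N(0,1),
$$
where $\x_1,\dots,\x_n\in[0,1]^p$ are arbitrary fixed points and $p$ is fixed. The loss is the empirical norm, $\|f\|_n^2=n^{-1}\sum_i f(\x_i)^2$. With $r=\lceil\alpha\rceil-1$, the class $\Ha_p$ consists of the functions on $[0,1]^p$ for which
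$$
\|f\|_{\Ha}=\max_{|\nu|\le r}\|\partial^\nu f\|_\infty+[f]_\alpha<\infty,\qquad
[f]_\alpha=\max_{|\nu|=r}\,\sup_{\x\ne\bm y}\frac{|\partial^\nu f(\x)-\partial^\nu f(\bm y)|}{\|\x-\bm y\|_\infty^{\alpha-r}}.
$$
All sizes will be measured against
$$
K=n^{p/(2\alpha+p)},\qquad\text{for which}\qquad K^{-\alpha/p}=\sqrt{K/n}=n^{-\alpha/(2\alpha+p)}.
$$

\subsection{Motivating Example}
Let $f_0$ be $1$-Lipschitz on $[0,1]$. Interpolating it with error $1/K$ takes about $K$ weights. Each weight costs a power of $n$ in prior probability, which gives a mass of $\e^{-O(K\log n)}$. Following Yarotsky (2017), group the grid into cells of $c\log n$ steps instead. Within a cell, $f_0$ is described to accuracy $O(1/K)$ by its starting value and a path with increments in $\{0,\pm1/K\}$. For small $c$ there are fewer than $\sqrt K$ such paths, so all of them can be stored at negligible cost. A cell then needs only a starting value and a label, and $O(K/\log n)$ weights suffice. We do the same for general $p$ and $\alpha$, with a Taylor polynomial in place of the starting value.

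\section{Deep ReLU Networks}
Let $\sigma(t)=\max(t,0)$ act coordinatewise. As in \PR{} (2018), the number of hidden layers is
$$
L=8+(\lfloor\log_2n\rfloor+5)(1+\lceil\log_2p\rceil),
$$
although we use only that $L\asymp\log n$. A network with widths $\bp=(p_0,\dots,p_{L+1})$, where $p_0=p$ and $p_{L+1}=1$, computes
$$
\bm y_0=\x,\qquad \bm y_l=\sigma(\W_l\bm y_{l-1}-\bm b_l)\in\R^{p_l}\quad(1\le l\le L),\qquad f_{\B}(\x)=\W_{L+1}\bm y_L.
$$
The vector $\B$ of all weights and shifts has length $T(\bp)=\sum_{l=0}^Lp_{l+1}(p_l+1)-1$.

We need the usual perturbation bound (cf.\ Schmidt-Hieber, 2020). If $\B$ and $\B'$ have entries in $[-1,1]$, then on $[0,1]^p$
\begin{equation}\label{lip}
\|f_{\B}-f_{\B'}\|_\infty\le V(\bp)\,\|\B-\B'\|_\infty,\qquad V(\bp)=(L+1)\prod_{l=0}^L(p_l+1).
\end{equation}
Indeed, put $V_l=\prod_{i<l}(p_i+1)$ and $\eta=\|\B-\B'\|_\infty$. By induction, the units of layer $l$ are bounded by $V_l$. The largest discrepancy $\Delta_l$ in layer $l$ therefore satisfies $\Delta_l\le p_{l-1}\Delta_{l-1}+\eta V_l$, whence $\Delta_l\le l\eta V_l$. The case $l=L+1$ is \eqref{lip}.

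\section{Spike-and-Slab Regularization}\label{sec:prior}
The prior uses the widths $\bp_N=(p,12pN,\dots,12pN,1)$. Write $T_N=T(\bp_N)$ and $V_N^*=V(\bp_N)$. For $N\le n$ we have $\log T_N\lesssim\log n$ and $\log V_N^*\lesssim\log^2n$. Given $N$ and $s$, a {\sl pattern} of $s$ active coordinates of $\B$ is drawn uniformly from the $\binom{T_N}{s}$ possibilities. Active coordinates are independent and uniform on $[-1,1]$, and the others are zero. The pair $(N,s)$ is either fixed or drawn from
\begin{equation}\label{hyper}
\pi(N)=\frac{\lambda^N}{(\e^\lambda-1)N!}\quad(N\ge1),\qquad \pi(s\mid N)\propto\e^{-\lambda_ss}\quad(0\le s\le T_N),
\end{equation}
with constants $\lambda,\lambda_s>0$. In the latter case,
\begin{equation}\label{tails}
\Pi(N>j)\lesssim\lambda^j/j!\qquad\text{and}\qquad\Pi(s>j)\lesssim\e^{-\lambda_sj}.
\end{equation}

\PR{} work within the class $\{\|f_{\B}\|_\infty<F\}$, where $F>0$. Our results hold whether or not the prior is conditioned on this event, either globally or given $(N,s)$. The reason is that our lower bounds on prior mass concern subsets of the event, so conditioning can only improve them. Moreover, \eqref{tails} survives, because under \eqref{hyper} the event has probability at least $\Pi(s=0)\ge1-\e^{-\lambda_s}$.

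Let $\mF(N_0,s_0)$ be the set of networks with $N\le N_0$ and $s\le s_0$, where $N_0\le n$. Pad each of them with zeros to the widths $\bp_{N_0}$, and round its coordinates toward zero to multiples of $1/(nV^*_{N_0})$. By \eqref{lip} the function moves by at most $1/n$. The rounded vector is described by $s_0$ positions and $s_0$ values, so
\begin{equation}\label{cover}
\log\mathcal E\big(1/n;\mF(N_0,s_0);\|\cdot\|_n\big)\le s_0\log(3nT_{N_0}V^*_{N_0})\lesssim s_0\log^2n.
\end{equation}

\section{Posterior Concentration for Deep Learning}
The statistical part of the argument is the following lemma. Its sieve $\mF_n$ is calibrated to the prior mass exponent $R$, which may be much smaller than the entropy $H$.

\begin{lemma}\label{lem:bayes}
Let $1\le R\le H$, and let $\mF_n$ be a measurable set of networks. Suppose that
\begin{align}
\Pi\big(n\|f-f_0\|_n^2\le R\big)&\ge\e^{-R},\label{c1}\\
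\Pi(\mF_n^c)&\le\e^{-3R},\label{c2}\\
\log\mathcal E(1/n;\mF_n;\|\cdot\|_n)&\le H.\label{c3}
\end{align}
Then $\E\,\Pi\big(\mF_n^c\cup\{n\|f-f_0\|_n^2>49H\}\mid\Y\big)\le4\e^{-R/8}+1/H$.
\end{lemma}
\begin{proof} Section \ref{pf:bayes}. \end{proof}

\subsection{Approximation at the Design Points}
Fix integers $m=m_n$ such that
$$
S=m^p\asymp K/\log n.
$$
A {\sl table} is a univariate function $\phi(t)=\sum_j a_j\sigma(w_jt-b_j)$ with at most $2S$ terms and all coefficients bounded by $n^{O(1)}$. The identity $\sigma(t)-\sigma(-t)$ is a table. So is the linear interpolant of fewer than $2S$ points $(t_j,y_j)$, extended by constants, provided that $|t_j|$, $|y_j|$ and $1/(t_{j+1}-t_j)$ are at most $n^{O(1)}$. It equals $y_1\sigma(1)+\sum_ja_j\sigma(t-t_j)$, where $a_j$ is the change of slope at $t_j$. In particular, a table can return any $S$ polynomially bounded numbers at the addresses $0,1,\dots,S-1$.

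A {\sl program} starts from $(z_1,\dots,z_p)=\x$ and performs $D=O(1)$ steps
$$
z_{p+l}=\phi_l\Big(\sum_{i<p+l}c_{li}z_i\Big),\qquad l=1,\dots,D,
$$
where the $\phi_l$ are tables and $|c_{li}|\le n^{O(1)}$. Its output is $g(\x)=z_{p+D}$.

\begin{lemma}\label{lem:approx}
Let $f_0\in\Ha_p$ with $\alpha<p$ and $\|f_0\|_\infty\le F$. There is a program $g$ with
$$
\|g\|_\infty\le F-2/n\qquad\text{and}\qquad\max_{i\le n}|g(\x_i)-f_0(\x_i)|\lesssim K^{-\alpha/p}.
$$
\end{lemma}
\begin{proof} Section \ref{pf:approx}. \end{proof}

\begin{lemma}\label{lem:net}
Every program is computed exactly by a network with $L$ hidden layers and parameters $\wh\B$ in $[-1,1]$, whose widths $\wh\bp$ are at most $3S$ and satisfy $T(\wh\bp)\lesssim S$ and $\log V(\wh\bp)\lesssim\log n$.
\end{lemma}
\begin{proof} Section \ref{pf:net}. \end{proof}

\subsection{Posterior Concentration with Known Smoothness}
When $\alpha$ is known, the width and sparsity can be fixed in advance. The width multiplier and the sparsity bound prescribed in Theorem 5.1 of \PR{} (2018) have the orders assumed below.

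\begin{theorem}\label{thm1}
Let $f_0\in\Ha_p$ with $\alpha<p$ and $\|f_0\|_\infty\le F$. Fix $N\asymp K/\log n$ and $s\asymp K$. Then, for some constant $C$,
\begin{equation}\label{rate}
\E\,\Pi\big(\|f_{\B}-f_0\|_n>C\,n^{-\alpha/(2\alpha+p)}\log n\mid\Y\big)\to0.
\end{equation}
\end{theorem}
\begin{proof} Section \ref{pf:thm1}. \end{proof}

\subsection{Adaptation to Smoothness}
The main result contains Theorem 5.2 of \PR{} (2018).

\begin{theorem}\label{thm2}
Let $f_0\in\Ha_p$ with $\alpha<p$ and $\|f_0\|_\infty\le F$, and give $(N,s)$ the prior \eqref{hyper}. Then \eqref{rate} holds. In particular, for every $\delta\ge1$ and every $M_n\to\infty$,
$$
\Pi\big(\|f_{\B}-f_0\|_n>M_n\,n^{-\alpha/(2\alpha+p)}\log^\delta n\mid\Y\big)\to0\quad\text{in probability}.
$$
\end{theorem}
\begin{proof} Section \ref{pf:thm2}. \end{proof}

The same proof bounds the size of the networks that the posterior selects. The thresholds are smaller than those in their Corollary 5.1 by a factor of order $\log^{2\delta}n$.

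\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm2}, there is a constant $C$ such that
$$
\E\,\Pi\big(N>CK/\log n\ \text{ or }\ s>CK\mid\Y\big)\to0.
$$
\end{corollary}

\begin{remark}\label{rem:gap}
The original proof of the adaptive theorem (their Section 7.2) aims at a rate $\varepsilon_n$ with a sieve of sparsity $s_n\asymp n\varepsilon_n^2$. The entropy bound displayed there is of order $s_n\log^2n$, which exceeds the required $n\varepsilon_n^2$ by a factor $\log^2n$. Separating the two rates does not by itself remove this loss. Under \eqref{hyper}, Condition \eqref{c2} calls for $s_n\gtrsim R$, and \eqref{cover} then gives $H\asymp R\log^2n$. The original prior mass estimate, $R\asymp K\log^2n$, thus yields only $\delta\ge2$. Lemmas \ref{lem:approx} and \ref{lem:net} give $R\asymp K$, which recovers the whole stated range.
\end{remark}

\section{Discussion}
Two features of the problem keep the proof short. First, the approximating network may depend on the design, even though the prior does not. Its transitions between cells can therefore be placed where there are no data. Second, the width is a power of $n$, so that one layer can round, look up or square with polynomial accuracy. All the computing happens in a bounded number of layers, and the remaining depth only rescales the result.

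The assumption $\alpha<p$ enters in a single line, and Remark \ref{rem:all} removes it. Like the original theorem, ours concerns the empirical norm. We make no claim about integrated loss, or about whether the remaining factor $\log n$ is necessary.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:bayes}}\label{pf:bayes}
Put $h=(f(\x_i)-f_0(\x_i))_{i\le n}$, so that its Euclidean norm satisfies $|h|^2=n\|f-f_0\|_n^2$. The posterior density with respect to $\Pi$ is proportional to
$$
\Lambda=\exp\big(\langle\xi,h\rangle-|h|^2/2\big),\qquad\text{and}\qquad\E\Lambda=1.
$$
Let $\bar h$ be the prior mean of $h$ given $U=\{|h|^2\le R\}$, so that $|\bar h|^2\le R$. By \eqref{c3}, there are at most $\e^H$ vectors $h_j$ such that every $h$ arising from $\mF_n$ is within $n^{-1/2}$ of one of them. Let $G$ be the event that
$$
\langle\xi,\bar h\rangle\ge-R/2,\qquad\langle\xi,h_j\rangle\le2\sqrt H\,|h_j|\ \text{ for all }j,\qquad|\xi|^2\le nH.
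$$
The Gaussian tail bound and Markov's inequality give $\mathbb P(G^c)\le\e^{-R/8}+\e^H\e^{-2H}+1/H$.

On $G$, Jensen's inequality and \eqref{c1} give
$$
\int\Lambda\,\mathrm d\Pi\ge\Pi(U)\exp\big(\langle\xi,\bar h\rangle-R/2\big)\ge\e^{-2R}.
$$
Also on $G$, a network in $\mF_n$ with $|h|>7\sqrt H$ has
$$
\langle\xi,h\rangle\le2\sqrt H(|h|+1)+\sqrt H\le3\sqrt H\,|h|,\qquad\text{so that}\qquad\Lambda\le\e^{-\sqrt H|h|/2}\le\e^{-3R}.
$$
Hence, on $G$, the posterior probability in the lemma is at most $\e^{2R}\big(\e^{-3R}+\int_{\mF_n^c}\Lambda\,\mathrm d\Pi\big)$. By \eqref{c2}, this has expectation at most $2\e^{-R}$. Adding $\mathbb P(G^c)$ proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:approx}}\label{pf:approx}
{\sl Rounding.} Suppose we are given $n$ numbers in $[0,1]$ and an integer $3\le q\le m$. For $j=1,\dots,q-2$, cut $[j/q,(j+1)/q]$ into $n+1$ equal intervals, and choose one whose interior contains none of the numbers. Let $\chi$ start at $0$, rise linearly by $1$ across each chosen interval, and stay flat elsewhere. Then $\chi$ is a table, and each given number $t$ satisfies
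$$
\chi(t)\in\{0,\dots,q-2\},\qquad0\le qt-\chi(t)\le2.
$$
Apply this with $q=m$ to each coordinate of the design. At every design point $\x$, a program thus finds $\bk$ and $\bu=(m\x-\bk)/2$ with
$$
\x=(\bk+2\bu)/m,\qquad\bk\in\{0,\dots,m-2\}^p,\qquad\bu\in[0,1]^p.
$$
From now on let $q=\lfloor\sqrt m\rfloor$. A second application, to the $n$ resulting vectors $\bu$, finds $\bv\in\{0,\dots,q-2\}^p$ with $\|\bu-\bv/q\|_\infty\le2/q$.

\medskip\noindent{\sl A short list of remainders.} For each $\bk$, define $\rho_{\bk}$ on $[0,1]^p$ by the Taylor expansion at $\bu=0$,
$$
f_0\Big(\frac{\bk+2\bu}{m}\Big)=\sum_{|\nu|\le r}a_\nu(\bk)\,\bu^\nu+m^{-\alpha}\rho_{\bk}(\bu).
$$
The coefficients $a_\nu(\bk)$ are bounded. The derivatives of $\rho_{\bk}$ of order at most $r$ vanish at $0$, and $[\rho_{\bk}]_\alpha\le2^\alpha[f_0]_\alpha$. Hence $\|\rho_{\bk}\|_{\Ha}\lesssim1$.

For $j\ge0$, partition $[0,1]^p$ into $2^{jp}$ dyadic cubes. On each cube take the degree $r$ Taylor polynomial of $\rho_{\bk}$ at the lower corner, written in coordinates that rescale the cube to $[0,1]^p$, and round its coefficients to multiples of $2^{-j\alpha}$. The resulting piecewise polynomial $Q_j$ satisfies $\|\rho_{\bk}-Q_j\|_\infty\lesssim2^{-j\alpha}$. Set $Q_{-1}=0$. On each cube of level $j$, the difference $Q_j-Q_{j-1}$ is a polynomial of degree at most $r$ and size $O(2^{-j\alpha})$. By equivalence of norms, its coefficients in the rescaled coordinates are $O(2^{-j\alpha})$ too. Given $Q_{j-1}$, there are therefore $O(1)$ choices for $Q_j$ on each cube. As $\bk$ varies, $Q_J$ consequently ranges over at most
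$$
\prod_{j\le J}\e^{O(2^{jp})}\le\exp(C2^{Jp})
$$
functions. Take the largest $J$ for which the right side is at most $\sqrt S$, so that $2^{Jp}\asymp\log n$. We obtain bounded functions $\psi_0,\dots,\psi_{I-1}$, with $I\le\sqrt S$, and labels $\tau(\bk)$ such that $\|\rho_{\bk}-\psi_{\tau(\bk)}\|_\infty\lesssim(\log n)^{-\alpha/p}$.

Since $q$ grows like a power of $n$, we also have $|\rho_{\bk}(\bu)-\rho_{\bk}(\bv/q)|\lesssim q^{-\min(\alpha,1)}\lesssim(\log n)^{-\alpha/p}$. Finally, $m^{-\alpha}(\log n)^{-\alpha/p}\asymp K^{-\alpha/p}$. At every design point, therefore,
\begin{equation}\label{formula}
f_0(\x)=\sum_{|\nu|\le r}a_\nu(\bk)\,\bu^\nu+m^{-\alpha}\psi_{\tau(\bk)}(\bv/q)+O(K^{-\alpha/p}).
\end{equation}

\medskip\noindent{\sl Evaluation.} Each $a_\nu(\bk)$, and the label $\tau(\bk)$, is read from a table at the address $\sum_ik_im^{i-1}<S$. The number $\psi_{\tau(\bk)}(\bv/q)$ is then read from one more table, at the address $\tau(\bk)q^p+\sum_iv_iq^{i-1}<Iq^p\le S$.

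The polynomial in \eqref{formula} requires $O(1)$ multiplications of bounded numbers. Write $4ab=(a+b)^2-(a-b)^2$, and replace the square by its interpolant at $S$ equally spaced points of a large fixed interval. This is a table with error $O(S^{-2})$. Multiplication is Lipschitz on bounded sets, so the accumulated error is also $O(S^{-2})$, which is $O(K^{-\alpha/p})$ because $\alpha<p$.

A last table clips the result to $[-F+2/n,F-2/n]$. This bounds the output at every $\x$. Since $\|f_0\|_\infty\le F$, it adds at most $2/n$ to the error. \qed

\begin{remark}\label{rem:all}
For $\alpha\ge p$ we need only a more accurate square, which the sawtooth identity of Yarotsky (2017) provides in base $S$. Let $\theta(t)=t(1-t)$ on $[0,1]$. Let the tables $\phi$ and $Z$ interpolate the values $\theta(j/S)$ and $j\bmod2$ at the points $j/S$. Then $\theta=\phi+S^{-2}\,\theta\circ Z$, as one checks on each interval $[j/S,(j+1)/S]$. Iterating $\ell$ times computes $\theta$, and hence the square, in $O(\ell)$ steps with error $O(S^{-2\ell})$. With a fixed $\ell>\alpha/(2p)$, Lemma \ref{lem:approx} and all its consequences hold for every $\alpha>0$.
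\end{remark}

\subsection{Proof of Lemma \ref{lem:net}}\label{pf:net}
We spend two layers on step $l$ of the program. Layer $2l-1$ holds the ReLU terms of $\phi_l$, together with $\sigma(\pm z_i)$ for $i<p+l$. Layer $2l$ holds $\sigma(\pm z_i)$ for $i\le p+l$. Since $z=\sigma(z)-\sigma(-z)$, each is a ReLU layer applied to its predecessor, with parameters bounded by some $A=n^{O(1)}$, $A\ge1$. Now divide $\W_j$ by $A$ and $\bm b_j$ by $A^j$ for $j\le2D$. All parameters fall in $[-1,1]$, and by homogeneity of $\sigma$, layer $j$ is divided by $A^j$. In particular, layer $2D$ contains the two numbers $A^{-2D}\sigma(\pm g)$.

The remaining layers restore the scale. Put $\kappa=A^{2D/(L-2D)}$ and $w=\lceil\kappa\rceil$, which are bounded because $L\asymp\log n$. Each of the layers $2D+1,\dots,L$ has two groups of $w$ units and no shifts. Layer $2D+1$ holds $w$ copies of each of the two numbers. Every later unit sums its own group in the previous layer with weights $\kappa/w\le1$, which multiplies the value by $\kappa$. The output uses the weights $\kappa/w$ on the first group and $-\kappa/w$ on the second. It equals
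$$
\kappa^{L-2D}A^{-2D}\big(\sigma(g)-\sigma(-g)\big)=g.
$$
All widths are bounded, except for $D$ non-adjacent layers of width at most $3S$. Hence $T(\wh\bp)\lesssim S+L\lesssim S$ and $\log V(\wh\bp)\lesssim\log S+L\lesssim\log n$. \qed

\subsection{Proof of Theorem \ref{thm1}}\label{pf:thm1}
Let $g=f_{\wh\B}$ be given by Lemmas \ref{lem:approx} and \ref{lem:net}, and put $\wh s=T(\wh\bp)\lesssim S$. Whenever $N\ge S$, this network sits inside the architecture $\bp_N$ on a pattern of $\wh s$ coordinates. Moreover,
\begin{equation}\label{near}
\|f_{\B}-g\|_\infty\le1/n\quad\Longrightarrow\quad\|f_{\B}\|_\infty<F\ \text{ and }\ n\|f_{\B}-f_0\|_n^2\lesssim K.
\end{equation}
Take $m=\lfloor N^{1/p}\rfloor$, so that $S\le N$ and $\wh s\le s\le T_N$. Enlarge the pattern to $s$ coordinates and extend $\wh\B$ by zeros. With prior probability at least $(2nT_NV_N^*)^{-s}\ge\e^{-O(K\log^2n)}$, this pattern is drawn and every active coordinate is within $1/(nV_N^*)$ of its value in $\wh\B$. By \eqref{lip}, \eqref{near} and \eqref{cover}, Lemma \ref{lem:bayes} applies with $R=H\asymp K\log^2n$ and $\mF_n=\mF(N,s)$, whose complement has no prior mass. \qed

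\subsection{Proof of Theorem \ref{thm2} and Corollary \ref{cor}}\label{pf:thm2}
Take $m=\lceil(K/\log n)^{1/p}\rceil$, and define $g$, $\wh\B$ and $\wh s$ as above. Consider the event that $N=S$, $s=\wh s$, the pattern is exactly that of the embedded network, and every active coordinate is within $1/(nV(\wh\bp))$ of its value in $\wh\B$. No other unit is connected, so \eqref{lip} applies with the widths $\wh\bp$ and gives $\|f_{\B}-g\|_\infty\le1/n$. The event has prior probability at least
$$
\frac{\lambda^S}{(\e^\lambda-1)S!}\cdot(1-\e^{-\lambda_s})\,\e^{-\lambda_s\wh s}\cdot T_S^{-\wh s}\cdot\big(2nV(\wh\bp)\big)^{-\wh s}\ \ge\ \e^{-O(S\log n)}=\e^{-O(K)}.
$$
By \eqref{near}, Condition \eqref{c1} holds with $R=C_0K$ for some constant $C_0$.

Let $\mF_n=\mF(N_n,s_n)$, where $N_n=\lceil C_1K/\log n\rceil$ and $s_n=\lceil C_1K\rceil$. Since $\log(N_n!/\lambda^{N_n})\sim C_1Kp/(2\alpha+p)$, the tail bounds \eqref{tails} give Condition \eqref{c2} once $C_1$ is large enough. By \eqref{cover}, Condition \eqref{c3} holds with $H\asymp K\log^2n$. Lemma \ref{lem:bayes} now shows that the expected posterior probability of
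$$
\{N>N_n\}\cup\{s>s_n\}\cup\big\{\|f_{\B}-f_0\|_n>7\sqrt{H/n}\big\}
$$
tends to zero. As $\sqrt{H/n}\asymp n^{-\alpha/(2\alpha+p)}\log n$, both statements follow. \qed

\section{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{Journal of Machine Learning Research}, 26(122), 1--58.

Ch\'erief-Abdellatif, B.-E. (2020). Convergence rates of variational inference in sparse deep learning. \emph{Proceedings of Machine Learning Research}, 119, 1831--1842.

Elbr\"achter, D., Perekrestenko, D., Grohs, P. and B\"olcskei, H. (2021). Deep neural network approximation theory. \emph{IEEE Transactions on Information Theory}, 67, 2581--2623.

Ghosal, S., Ghosh, J. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

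Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29, 1233--1263.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Annals of Statistics}, 35, 192--223.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics}, 49, 2231--2249.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2), 3--86.

Kong, I. and Kim, Y. (2025). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. \emph{Journal of Machine Learning Research}, 26(94), 1--60.

Lee, K. and Lee, J. (2022). Asymptotic properties for Bayesian neural network in Besov space. \emph{Advances in Neural Information Processing Systems}, 35.

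Lee, K., Lin, L., Park, J. and Jeong, S. (2025). Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. \emph{arXiv:2506.19144}.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53, 5465--5506.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. \emph{arXiv:2610.22693}.

Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. \emph{arXiv:2610.23308}.

Polson, N. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{Advances in Neural Information Processing Systems}, 31. \emph{arXiv:1803.09138}.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 1875--1897. \emph{arXiv:1708.06633}.

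Shannon, C. E. (1949). The synthesis of two-terminal switching circuits. \emph{Bell System Technical Journal}, 28, 59--98.

Shen, Z., Yang, H. and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 157, 101--135.

Wang, Y. and Ro\v{c}kov\'a, V. (2020). Uncertainty quantification for sparse deep learning. \emph{arXiv:2002.11815}.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 103--114.

\endgroup
\end{document}
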